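# Where Wolfe's 'away step' works

Claude

*Autonomous unpublished manuscript*

We determine the feasible sets on which away steps give the Frank–Wolfe algorithm a geometric rate depending only on the set and on the condition number of the objective. For the version that stores a decomposition of the iterate, they are exactly the polytopes. For the version of Guélat and Marcotte, among strictly convex or semialgebraic bodies of dimension at least three, they are exactly the polytopes and the smooth bodies with pinched curvatures. On the spectrahedron the latter version can have rate exactly $1/k$ despite strict complementarity.

*Key words:* Convex programming, Frank–Wolfe algorithm, away step, convex body, Gauss map.

## 1. Introduction

We study the convex program

$$\operatorname{Min}_{x\in S} f(x), \tag{P}$$

where $f$ is convex and differentiable and $S\subset\mathbb R^n$, $n\ge2$, is a convex body, that is, a compact convex set with nonempty interior. Let $R$ be the set of its extreme points and $F(x)$ the smallest face containing $x$. Wolfe [17] introduced away steps to cure the zigzagging of the Frank–Wolfe algorithm [4]. They lead to the following iteration.

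**Away-step algorithm**

Given $x^k\in S$, put $u=-\nabla f(x^k)$.

1. *Toward direction.* Let $y_T$ maximize $u\cdot y$ over $R$. Put $d_T=y_T-x^k$ and $g_T=u\cdot d_T$. Stop if $g_T=0$.
2. *Away direction.* Let $y_A$ minimize $u\cdot y$ over a set $A_k\subset R$. Put $d_A=x^k-y_A$ and $g_A=u\cdot d_A$.
3. *Choice.* Let $d$ be the direction with the larger gap $g=\max(g_T,g_A)$.
4. *Line search.* Put $x^{k+1}=x^k+\gamma d$, where $\gamma$ is the exact minimizer over $[0,1]$ if $d=d_T$, and over $[0,\alpha_A]$ otherwise.

Two versions are in use.

- **MFW**, the algorithm of Guélat and Marcotte [8], takes $A_k=R\cap F(x^k)$, and $\alpha_A$ is the largest feasible stepsize.
- **AFW** (see [12]) stores $x^k$ as a convex combination of extreme points, initially at most $n+1$ of them. Here $A_k$ consists of the points of positive weight, and $\alpha_A$ is the stepsize at which the weight of $y_A$ vanishes.

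An away step with $\gamma=\alpha_A$ is called a *drop step*.

Guélat and Marcotte proved geometric convergence on polytopes under strong convexity and strict complementarity. The last hypothesis was removed by Lacoste-Julien and Jaggi [12] for AFW and by Bashiri and Zhang [1] for MFW; see [6, 16] for refinements. The resulting rates depend only on the polytope and on the condition number of $f$.

Both algorithms make sense on every convex body, and Freund, Grigas and Mazumder [5] applied the directions of MFW to matrix problems. Rinaldi and Zeffiro [14] gave a sufficient slope condition for geometric rates, and verified it for these directions on sublevel sets of smooth strongly convex functions. On the spectrahedron, geometric rates have been obtained by adding steps of other kinds (see [7]). The lower bounds of [2, 9, 17] concern the algorithm without away steps. To our knowledge, no converse to the positive results has been given.

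We prove such converses. AFW has a uniform geometric rate only on polytopes (Theorem 2). In a class of bodies containing all strictly convex and all semialgebraic ones, with $n\ge3$, MFW has one only on polytopes and on one further family, the pinched bodies (Theorems 1 and 3). In the remaining cases no fixed number of iterations is guaranteed even to halve the error. Finally, on the spectrahedron the convergence of MFW can be sublinear on a fixed problem satisfying all three assumptions of [8] (Theorem 4).

## 2. Basic convergence results

The first two of the following assumptions are in force throughout. The third is used only in Section 5.

**Assumption 1.** $\nabla f$ is $\lambda_2$-Lipschitz on $S$.

**Assumption 2.** $f$ is strongly convex on $S$ with modulus $\lambda_1>0$.

**Assumption 3** (strict complementarity). The solution $x^*$ satisfies $\{y\in S:(y-x^*)\cdot\nabla f(x^*)=0\}=F(x^*)$.

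Write $h_k=f(x^k)-f(x^*)$. An algorithm is *uniformly geometric* on $S$ if for every $\kappa$ there are $C$ and $q<1$ such that $h_k\le Cq^kh_0$ on all runs with $\lambda_2/\lambda_1\le\kappa$.

It *stalls* on $S$ if there is a $\kappa$ with the following property: for every $N$, some quadratic $f$ with $\lambda_2/\lambda_1\le\kappa$ and some start give $h_N\ge h_0/2>0$, however ties are broken. Both notions are invariant under affine changes of coordinates.

The letters $c,C$ denote positive constants that may change from line to line. Topological terms for subsets of $\partial S$ are relative to $\partial S$. A boundary point $x$ is *smooth* if it has a single outer unit normal $\nu(x)$. Smooth points are dense, and the tangent cone at such a point is a half-space. A *facet* is a face of dimension $n-1$, and $\Omega$ denotes the set of boundary points lying in no facet. If there are finitely many facets, $\Omega$ is open, and it is empty only when $S$ is a polytope.

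A map $G$ is *$\delta$-monotone*, where $0<\delta\le1$, if

$$(G(x)-G(y))\cdot(x-y)\ge\delta\,\|G(x)-G(y)\|\,\|x-y\|\quad\text{for all }x,y. \tag{1}$$

We call $S$ *pinched* if it is smooth and strictly convex and its Gauss map $\nu$ is $\delta$-monotone for some $\delta$. Where the principal curvatures exist and are positive, this bounds their ratios.

The condition is local. Near a boundary point of a smooth strictly convex body, write $\partial S$ as the graph of a function $\varphi$ over the tangent hyperplane. The cosines measured by (1) for $\nu$ and for $\nabla\varphi$ differ by $O(\sup\|\nabla\varphi\|)$. For distant pairs of points, (1) follows from compactness. Hence such a body is pinched if and only if each of these maps $\nabla\varphi$ is $\delta$-monotone near $0$ for some $\delta$.

Every $C^2$ body of positive curvature is pinched. So is $\{(\xi,z)\in\mathbb R^{n-1}\times\mathbb R:\|\xi\|^p+z^2\le1\}$ for $1<p<\infty$, although its curvatures at the poles are zero or infinite when $p\ne2$.

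The next lemma is a form of Kovalev's theorem that $\delta$-monotone maps are quasisymmetric [10]; for gradients see also [11]. We include the short proof.

**Lemma 1.** *Let $G$ be $\delta$-monotone on the ball of centre $(a+b)/2$ and radius $2\|b-a\|$ in $\mathbb R^m$, $m\ge2$. Then $\|G(x)-G(a)\|\le C(\delta)\|G(b)-G(a)\|$ on this ball.*

**Proof.** Assume $G(a)=0$. Suppose that $\|G(p_i)\|\le K$ for $i=1,2$, and that the unit vectors $e_i$ pointing from $p_i$ to $x$ satisfy $\|e_1+e_2\|\le\delta$. By (1),

$$2\delta(\|G(x)\|-K)\le\sum_i(G(x)-G(p_i))\cdot e_i\le\delta\|G(x)\|+2K,$$

so $\|G(x)\|\le4K/\delta$. With $p_1=a$ and $p_2=b$, this bounds $G$ on a ball of radius $c(\delta)\|b-a\|$ about the midpoint. A bound on a concentric ball of radius $r$ then extends to radius $(1+c(\delta))r$: take for $p_1,p_2$ the contact points of the two tangents from $x$ in a plane through the centre. The number of extensions needed depends only on $\delta$. □

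**Theorem 1.** *Both algorithms are uniformly geometric on polytopes. If $n\ge3$, MFW is uniformly geometric on pinched bodies.*

The first statement is known [1, 12]. We prove both through the slope condition of [14].

**Proof.** Let $x=x^k$ and $\pi=\sup\{u\cdot(y-x)/\|y-x\|:y\in S,\ y\ne x\}$. It suffices to find $\tau=\tau(S)>0$ such that

$$g\ge\tau\pi\|d\|. \tag{2}$$

Indeed, $h_k\le g$ and $h_k\le\pi^2/(2\lambda_1)$. A step that is not a drop step therefore decreases $f$ by at least

$$\min\Big\{\frac g2,\ \frac{g^2}{2\lambda_2\|d\|^2}\Big\}\ge\min\Big\{\frac12,\ \frac{\tau^2\lambda_1}{\lambda_2}\Big\}h_k .$$

MFW makes at most $n$ consecutive drop steps, since each lowers $\dim F(x^k)$. AFW makes at most $(k+n)/2$ among its first $k$ steps, since each removes a stored point.

If $S$ is a polytope, then $Q=S-\operatorname{conv}A_k$ is one of finitely many polytopes containing $0$. Each of them contains all vectors of length $c$ in the cone that it generates. Since $Q\supset S-x$, we get $2g\ge g_T+g_A=\max_{q\in Q}u\cdot q\ge c\pi$, which gives (2).

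Now let $S$ be pinched. At an interior point, $g_T+g_A\ge c\|u\|\ge c\pi$. At a boundary point, $d=y-x$ with $u=\|u\|\nu(y)$, and $\pi\le\|u\|\,\|\nu(y)-\nu(x)\|$. So we need

$$\nu(y)\cdot(y-x)\ge c\,\|\nu(y)-\nu(x)\|\,\|y-x\|. \tag{3}$$

By compactness and strict convexity, it suffices to prove this for $x,y$ near a given boundary point. Let $y$ and $x$ lie over $a$ and $a'$ on the local graph, and put $b=(a+a')/2$. Convexity, (1) and Lemma 1 give

$$\begin{aligned}\varphi(a')-\varphi(a)-\nabla\varphi(a)\cdot(a'-a)&\ge(\nabla\varphi(b)-\nabla\varphi(a))\cdot(b-a)\\&\ge c\,\|\nabla\varphi(a')-\nabla\varphi(a)\|\,\|a'-a\|.\end{aligned}$$

Up to bounded factors, this is (3). □

The first obstruction is common to both algorithms.

**Lemma 2.** *If a nonempty open subset of $\partial S$ lies in $\Omega$ and contains no extreme point, then both algorithms stall.*

**Proof.** Place the origin at a smooth point of this subset, with normal $\nu$. The face $E=S\cap\nu^\perp$ is not a facet, so some unit vector $e$ is orthogonal to both $\nu$ and $E$. Take $x^0=0$ and

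$$f(x)=\tfrac12\|x-\rho(\nu+\theta e)\|^2 .$$

Since the tangent cone is a half-space, $h_0/\rho^2\to\theta^2/2$ as $\rho\to0$. Choose $\rho=\rho(\theta)\le\theta$ so that $h_0\ge\rho^2\theta^2/4$, and let $\theta\downarrow0$.

An iterate $x^k=\rho z^k$ satisfies $\nu\cdot z^k\le0$ and $f(x^k)\le f(0)$. Hence

$$\|z^k\|\le2\theta,\qquad-\nu\cdot z^k\le\theta^2/2,\qquad h_0-h_k\le\rho^2\theta\,e\cdot z^k .$$

In particular $u/\rho\to\nu$, so every $y_T$ is within $o(1)$ of $E$. The same holds for every $y_A$ of AFW, whose initial points lie in $E$. It also holds for $y_A$ in MFW when $x^k\in\partial S$, because all normals at $x^k$ tend to $\nu$. Extreme points stay away from $0$, so in these cases $e\cdot d=o(\|d\|)$, and the step changes $e\cdot z^k$ by $o(\theta)$.

There remains an away step of MFW from the interior. Then $\nu\cdot d_A\ge c$, so feasibility limits the change in $z^k$ to $O(\theta^2)$. For fixed $N$ we conclude that $e\cdot z^N=o(\theta)$ and $h_0-h_N=o(h_0)$. □

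## 3. Away steps from a stored decomposition

**Theorem 2.** *AFW is uniformly geometric on a convex body $S$ if and only if $S$ is a polytope. On every other convex body it stalls.*

**Proof.** In view of Theorem 1, suppose that $S$ is not a polytope and that AFW does not stall. We derive a contradiction.

*1. There is $\tau>0$ such that, for every facet $\Phi$ with normal $\nu$,*

$$\nu\cdot(p-a)\ge\tau\|p-a\|\qquad(p\in\Phi,\ a\in R\setminus\Phi). \tag{4}$$

Suppose (4) fails for a given small $\tau$. We may take $p$ in the relative interior of $\Phi$, hence at positive distance from $R$. Start at the interior point $x^0=(1-t)p+ta$, represented by $a$ and at most $n$ extreme points of $\Phi$. Write $e_k(y)=(y-x^k)/\|y-x^k\|$. For small $t>0$ we have $\nu\cdot e_0(y)\le\tau$ for all $y\in R$, and $|\nu\cdot e_0(y)|\le\tau$ for $y\in A_0$.

Take $f(x)=\frac12\|x-x^0-\rho\nu\|^2$. All iterates lie within $2\rho$ of $x^0$. Choose $\rho$ so small that $x^0+\rho\nu\in S$ and $\|e_i(y)-e_k(y)\|\le\tau$ for all $i,k$ and $y\in R$. Put

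$$\varepsilon_k=\tau+\max_{i\le k}\|x^i-x^0\|/\rho .$$

A point $y_T$ found at iteration $i\le k$ has nonnegative gap there, so $\nu\cdot e_i(y_T)\ge\tau-\varepsilon_i$. Thus every point $y$ usable at iteration $k$ has $|\nu\cdot e_k(y)|\le2\varepsilon_k$, and the step has length at most $|u\cdot e_k(y)|\le3\varepsilon_k\rho$. Hence $\varepsilon_{k+1}\le4\varepsilon_k$, and $h_N\ge(1-4^N\tau)^2h_0$ when $4^N\tau<1$. If (4) failed for every $\tau$, AFW would stall.

*2. $R$ is dense in $\partial S$.* Apply (4) with $a$ in another facet, of normal $\nu'$. Since $\nu'\cdot(p-a)\le0$, we get $\|\nu-\nu'\|\ge\tau$. So there are finitely many facets, and $\Omega$ is open and nonempty. By Lemma 2, extreme points are dense in $\Omega$.

If there were any facet, connectedness of $\partial S$ would give a point $q$ of some facet $\Phi$ in the closure of $\Omega$. Extreme points $a\in\Omega$ tending to $q$ would contradict (4) for $p\in\Phi\setminus\{q\}$. Thus $\Omega=\partial S$.

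*3. Two nearly opposite directions.* Place the origin inside $S$ and fix a small $r>0$. The constants below depend only on $S$.

The support function $s$ of $S$ is differentiable on a dense cone. At such a point $u$, its gradient is the unique maximizer of $u\cdot y$ over $S$. There is a unit differentiability point $u_+$ such that $s$ is not linear on the ball $B(u_+,r)$, for otherwise $s$ would be linear everywhere. Let $v_+=\nabla s(u_+)$.

The function $s(u)-u\cdot v_+$ has a positive maximum over the closed ball, at some $u'$. All its subgradients at $u'$ are positive multiples of $u'-u_+$. Take a differentiability point $u_-$ close to $u'$, and let $v_-=\nabla s(u_-)$. With $\Delta u=u_+-u_-$ and $\Delta v=v_+-v_-\ne0$, we obtain

$$\|\Delta u\|\le2r,\qquad\Delta u\cdot\Delta v\ge\tfrac12\|\Delta u\|\,\|\Delta v\|. \tag{5}$$

The positive numbers $u_+\cdot\Delta v$ and $-u_-\cdot\Delta v$ have sum at most $2r\|\Delta v\|$. So the ratios $\theta_\pm=(u_\pm\cdot v_\mp)/(u_\pm\cdot v_\pm)$ satisfy $0<1-\theta_\pm=O(r\|\Delta v\|)$. Put

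$$\bar x=\frac{\theta_+(1-\theta_-)v_++\theta_-(1-\theta_+)v_-}{1-\theta_+\theta_-},\qquad d_\pm=v_\pm-\bar x=\frac{1-\theta_\pm}{1-\theta_+\theta_-}\,(v_\pm-\theta_\mp v_\mp).$$

The two coefficients defining $\bar x$ are positive with sum less than one, so $\bar x$ is interior. Moreover

$$u_\mp\cdot d_\pm=0,\qquad0<u_\pm\cdot d_\pm=\pm u_\pm\cdot\Delta v=O(r\|d_\pm\|). \tag{6}$$

Let $\Pi=\operatorname{span}(v_+,v_-)$ and $\Pi'=\operatorname{span}(u_+,u_-)$. Pair the bounded bases $(v_+,\Delta v/\|\Delta v\|)$ and $(u_+,\Delta u/\|\Delta u\|)$. By (5), the resulting determinant is at least $\frac12u_+\cdot v_+-O(r)\ge c$. Hence the projection $Q$ onto $\Pi$ along $\Pi'^\perp$ is bounded independently of $r$. The matrix

$$H=Q^{\mathrm T}Q+(I-Q)^{\mathrm T}(I-Q)$$

satisfies $\frac12I\preceq H\preceq CI$ and $H\Pi=\Pi'$.

*4. The zigzag.* The line $\bar x+\mathbb R\Delta v$ meets $\partial S$ at two points $\bar x\pm t_\pm\Delta v$. We have $0<t_\pm<1$, because $\bar x\pm\Delta v$ differs from $v_\pm$ and has the same inner product with $u_\pm$.

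Let $\rho\downarrow0$. By part 2 we can choose two extreme points tending to these boundary points, and a convex combination $x^0$ of them tending to $\bar x$. Let $f$ be the quadratic with Hessian $H$ and $-\nabla f(x^0)=\rho u_+$. Then $h_0\ge c\rho^2$ for small $\rho$, and all iterates are within $O(\rho)$ of $x^0$.

We claim that, for each fixed $k$, the vector $-\nabla f(x^k)/\rho$ tends to a positive multiple of $u_+$ if $k$ is even, and of $u_-$ if $k$ is odd. Suppose that this holds up to $k$, with limit $c_ku_+$ at $k$; the other case is symmetric.

Then $y_T\to v_+$ and $g_T/\rho\to c_ku_+\cdot\Delta v$. Every stored point tends to one of $v_\pm$ and $\bar x\pm t_\pm\Delta v$. By (6), $\limsup g_A/\rho\le t_-c_ku_+\cdot\Delta v$. So the toward step is chosen, its stepsize tends to zero, and the next limit is

$$c_k\Big(u_+-\frac{u_+\cdot d_+}{d_+\cdot Hd_+}\,Hd_+\Big).$$

This vector lies in $\Pi'$, is orthogonal to $d_+$, and equals $c_k(u_++O(r))$. It is therefore a positive multiple of $u_-$, which proves the claim.

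By (6), for small $\rho$ the first $N$ steps decrease $f$ by $O(Nr^2\rho^2)$. Since $r$ is arbitrary, AFW stalls. □

## 4. Away steps within the current face

Call $S$ *tame* if it has finitely many facets and every nonempty open subset of $\partial S$ contains a nonempty open subset that is contained in $R$ or disjoint from $R$.

The second condition holds whenever $R$ is closed. In particular, strictly convex bodies are tame. Semialgebraic bodies are tame too: $R$ is then semialgebraic, and the facet normals form a countable semialgebraic set, which must be finite.

**Theorem 3.** *Let $S$ be tame and $n\ge3$. Then MFW is uniformly geometric on $S$ if and only if $S$ is a polytope or is pinched. Otherwise it stalls.*

**Remark.** MFW therefore stalls on spectrahedra of order at least three, on nuclear norm balls of matrices with at least two rows and columns, and on circular cylinders and half-balls. It also stalls on $\ell_p$ balls for $n\ge3$ and $p\notin\{1,2,\infty\}$, where the ratio of principal curvatures is unbounded as one coordinate tends to zero. On pinched bodies, MFW is uniformly geometric while AFW stalls.

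The proof magnifies the support function. Put $m=n-1\ge2$. Affine coordinates $x=(\xi,z)\in\mathbb R^m\times\mathbb R$ are *adapted* if $0\in S$, $z\ge0$ on $S$, the $z$-axis meets the interior of $S$, and

$$\text{every proper face containing }0\text{ lies in }\{z=0\}. \tag{7}$$

Let $\varphi(\xi)=\inf\{z:(\xi,z)\in S\}$, which is finite near $0$. Its conjugate is

$$\sigma(w)=\max\{w\cdot\xi-z:(\xi,z)\in S\}.$$

The elements of $\partial\varphi(\xi)$ are called the *slopes* at $(\xi,\varphi(\xi))$.

We use the following standard facts [15, Theorems 7.17, 11.34 and 12.35]. Let finite convex functions $\Psi_j$ converge pointwise to a finite function $\Psi$.

- The convergence is locally uniform. If $\omega_j\to\omega$, subgradients of $\Psi_j$ at $\omega_j$ are bounded and cluster in $\partial\Psi(\omega)$.
- The conjugates epi-converge. That is, $\liminf\Psi_j^*(\eta_j)\ge\Psi^*(\eta)$ whenever $\eta_j\to\eta$, and $\Psi_j^*(\eta_j)\to\Psi^*(\eta)$ for some such sequence.

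**Lemma 3.** *Suppose that $S$ has finitely many facets and that the interior of $R$ is dense in $\Omega$. In adapted coordinates, let $w_j\to0$, $\xi_j\to0$, $0<\alpha_j\to0$ and $\beta_j>0$. Suppose that*

$$\Psi_j(\omega)=\frac{\sigma(w_j+\alpha_j\omega)-\sigma(w_j)-\alpha_j\xi_j\cdot\omega}{\alpha_j\beta_j} \tag{8}$$

*converges pointwise to a finite, non-affine function $\Psi$ that is constant on all lines parallel to a unit vector $e$. Assume one of the following:*

*(i) $\beta_j\to0$;*

*(ii) $\beta_j=1$, and $\Psi$ is the support function of a compact convex set $E$ having $0$ in its relative interior.*

*If $S\cap\{z=0\}$ is a facet, assume also that $w_j\cdot e\ge0$. Then MFW stalls.*

**Proof.** *1. A limiting orbit.* We first find a function $\Gamma(\omega)=\Psi(\omega)-\eta\cdot\omega+\zeta$ with $\inf\Gamma>0$, a positive definite matrix $H$ and a nonempty set $K$ such that, for all $\omega\in K$ and $y\in\partial\Gamma(\omega)$,

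$$y\ne0,\qquad-\varepsilon y\in\operatorname{dom}\Gamma^*\text{ for some }\varepsilon>0,\qquad\omega^+:=\omega-\frac{\Gamma(\omega)}{y\cdot Hy}\,Hy\in K. \tag{9}$$

The map $\omega\mapsto\omega^+$ is Polyak's subgradient step [13] with target value zero.

In case (ii), take $\Gamma=\Psi+1$, $H=I$ and $K=\{\Psi>0\}$. Here $y\in E$ and $y\cdot\omega=\Psi(\omega)>0$, so $y\cdot\omega^+=-1$. Since $-\varepsilon y\in E$ for small $\varepsilon$, we get $\Psi(\omega^+)>0$. Note that $\eta=0$ in this case.

In case (i), choose differentiability points $\omega_\pm$ of $\Psi$ with different gradients. Let $\ell_\pm$ be the affine tangent functions there, and put $D_\pm=(\ell_\pm-\ell_\mp)(\omega_\pm)>0$. Take

$$\Gamma=\Psi-\frac{D_-\ell_++D_+\ell_--D_+D_-}{D_++D_-}\ \ge\ \frac{D_+D_-}{D_++D_-}.$$

The tangent function of $\Gamma$ at $\omega_\pm$ is $D_\pm(\ell_\pm-\ell_\mp+D_\mp)/(D_++D_-)$, which vanishes at $\omega_\mp$. The two gradients are multiples of $v=\nabla\ell_+-\nabla\ell_-$, of opposite signs. Since $v\cdot(\omega_+-\omega_-)=D_++D_->0$, there is a positive definite $H$ with $Hv=\omega_+-\omega_-$. The step in (9) then exchanges $\omega_+$ and $\omega_-$, and we take $K=\{\omega_+,\omega_-\}$.

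*2. The starting point.* Direct calculation gives

$$\Psi_j^*(\eta')=\frac{\varphi(\xi)-w_j\cdot\xi+\sigma(w_j)}{\alpha_j\beta_j},\qquad\xi=\xi_j+\beta_j\eta'.$$

Choose $\eta_j\to\eta$ with $\Psi_j^*(\eta_j)\to\Psi^*(\eta)=\zeta-\inf\Gamma<\zeta$. In both cases $\xi_j+\beta_j\eta_j\to0$. Since $\operatorname{dom}\Psi^*\subset e^\perp$, we have $\Psi_j^*(\eta_j+te)\to\infty$ for each $t>0$. By continuity of $\varphi$ near $0$, there are positive $t_j\to0$ with $\Psi_j^*(\eta_j+t_je)=\zeta$.

Let $p_j\to0$ be the point of the graph of $\varphi$ over $\xi_j+\beta_j(\eta_j+t_je)$. By convexity, every slope $w$ at $p_j$ satisfies

$$\frac{(w-w_j)\cdot e}{\alpha_j}\ge\frac{\zeta-\Psi_j^*(\eta_j)}{t_j}\longrightarrow+\infty. \tag{10}$$

For large $j$, a facet containing $p_j$ would contain $0$, and so would equal $S\cap\{z=0\}$. Then $w=0$ would be a slope at $p_j$, contrary to (10) and $w_j\cdot e\ge0$. Hence $p_j\in\Omega$.

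Move $p_j$ to a smooth point in the interior of $R$. We take the displacement small enough to preserve the limits above, using continuity of $\varphi$ and upper semicontinuity of $\partial\varphi$. Let $w_j'$ be the slope at $p_j$. Passing to a subsequence, $w_j'\to w'\in\partial\varphi(0)$.

Introduce the coordinates

$$X=\xi-\xi(p_j),\qquad Z=z-z(p_j)-w_j'\cdot X .$$

These shears and their inverses are uniformly bounded. The tangent cone at $p_j$ is $\{Z\ge0\}$. Define $\Gamma_j$ by

$$\max_S\big[(w_j-w_j'+\alpha_j\omega)\cdot X-Z\big]=\alpha_j\beta_j\Gamma_j(\omega). \tag{11}$$

By the choice of $p_j$, we have $\Gamma_j\to\Gamma$. Every maximizer in (11) has $X/\beta_j\in\partial\Gamma_j(\omega)$. The point of the graph of $\varphi$ with $X=\beta_jy$ has

$$0\le Z/\beta_j=(w_j-w_j')\cdot y+\alpha_j\Gamma_j^*(y). \tag{12}$$

Epi-convergence now gives $w'\cdot y\le0$ on $\operatorname{dom}\Gamma^*$. By (9), it follows that $w'\cdot y=0$ whenever $y\in\partial\Gamma(\omega)$ and $\omega\in K$.

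Suppose that $\omega_j\to\omega\in K$ and $y_j\in\partial\Gamma_j(\omega_j)$. Then $\Gamma_j^*(y_j)=\omega_j\cdot y_j-\Gamma_j(\omega_j)$ is bounded. So, along a subsequence, any maximizers in (11) at $\omega_j$ have the form

$$(X,Z)=\beta_j\big((y,0)+o(1)\big),\qquad y\in\partial\Gamma(\omega). \tag{13}$$

*3. The objective.* Fix $\omega_0\in K$ and put $b_j=w_j-w_j'+\alpha_j\omega_0$. These vectors are bounded, and $\|b_j\|/\alpha_j\to\infty$ by (10). Start MFW at $p_j$ with

$$f=\tfrac12X\cdot HX+\tfrac12Z^2-\rho_j(b_j\cdot X-Z).$$

The condition numbers are bounded independently of $j$. For fixed $j$, as $\rho_j\to0$ the set $\{f\le0\}$ shrinks to $p_j$, and $h_0/\rho_j^2\to\frac12b_j\cdot H^{-1}b_j$. Choose $\rho_j\le\beta_j/j$ so small that every point of $\partial S\cap\{f\le0\}$ is extreme and

$$h_0\ge\tfrac14\rho_j^2\,b_j\cdot H^{-1}b_j. \tag{14}$$

*4. The iterates.* Take any run for each $j$; we pass to subsequences as needed. Write an iterate of fixed index as $(X,Z)=\rho_j\alpha_j(\tilde X,\tilde Z)$. Say that it is *at $\omega$* if $\tilde Z\to0$ and $\omega_0-H\tilde X\to\omega$. In that case

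$$u=\rho_j\,(b_j-\alpha_jH\tilde X,\ -1-\alpha_j\tilde Z)$$

is $\rho_j(1+o(1))$ times the functional in (11), taken at some $\omega_j\to\omega$. As $\rho_j=o(\beta_j)$, we get

$$g_T=\rho_j\alpha_j\beta_j(\Gamma(\omega)+o(1)). \tag{15}$$

Suppose that an iterate is on $\partial S$ and is at some $\omega\in K$, as $x^0$ is. It is extreme, so a toward step is taken. By (13) and (15), the stepsize is positive and tends to zero, and the displacement is

$$\rho_j\alpha_j\Big(\frac{\Gamma(\omega)}{y\cdot Hy}\,(y,0)+o(1)\Big).$$

The new iterate is thus at $\omega^+\in K$. It is not extreme, so it is interior.

At this new iterate $g_T=o(\rho_j)$, while $y_A$ tends to a maximizer $y_\infty$ of $z$ over $S$. Hence $g_A\ge c\rho_j$, and an away step is taken. The face $S\cap\{z=w'\cdot\xi\}$ contains $0$, so by (7) it does not contain $y_\infty$. Therefore $Z(y_A)\ge c$.

Since $Z\ge0$ on $S$, it follows that $\alpha_A=o(\rho_j\alpha_j)$. The directional derivative stays negative over so short a range, so the step is a drop step. The resulting iterate is on $\partial S$ and is still at $\omega^+$.

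By induction, $\tilde X$ is bounded after $2N$ steps, for any fixed $N$. Consequently

$$h_0-h_{2N}\le\rho_jb_j\cdot X=O(\rho_j^2\alpha_j\|b_j\|)=o(h_0),$$

by (14). The argument applies to every subsequence of runs. So for large $j$ every run has $h_{2N}\ge h_0/2$. □

**Proof of Theorem 3.** By Theorem 1, it suffices to assume that $S$ is not a polytope and that MFW does not stall, and to prove that $S$ is pinched. Lemma 2 and tameness show that the interior of $R$ is dense in $\Omega$. So none of the limits described in Lemma 3 can exist.

*1. A proper face meeting $\Omega$ is a single point.* Otherwise take a maximal proper face $E$ containing it. Then $1\le\dim E\le m-1$. Choose coordinates with origin in the relative interior of $E$ and with $z=0$ a supporting hyperplane. By maximality, $E$ is the only proper face containing $0$, so (7) holds.

Take $w_j=\xi_j=0$, $\beta_j=1$ and $\alpha_j=1/j$. Then (8) converges to the support function of $\partial\sigma(0)=E$, which is constant along any $e\perp E$. This is case (ii) of Lemma 3, a contradiction.

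*2. There are no facets.* Otherwise let $P\supset S$ be the polyhedron defined by the facet inequalities. Some facet $\Phi$ is strictly smaller than $P\cap\operatorname{aff}\Phi$, since otherwise $\partial P\subset S$ and $S=P$. So the relative boundary of $\Phi$ meets the relative interior of $P\cap\operatorname{aff}\Phi$, at a point lying in no other facet.

Take a relative interior point of $\Phi$ very close to this point, and place the origin at its nearest point on the relative boundary. Then $\Phi$ is the only facet containing $0$. In suitable coordinates, for some unit vector $e$ and some $r>0$,

$$\Phi=S\cap\{z=0\},\qquad B(-re,r)\subset\Phi\subset\{\xi:\xi\cdot e\le0\}.$$

By part 1, a proper face containing $0$ does not meet $\Omega$. It therefore lies in a facet, which must be $\Phi$. Thus (7) holds.

Let $s$ be the support function of $\Phi$. Then $s\ge0$, $s(e)=0$, and $\sigma(t\omega)/t\to s(\omega)$ locally uniformly as $t\downarrow0$. Given $\varepsilon_j\to0$ and $\beta_j$, take $w_j=t_je$, $\alpha_j=t_j\varepsilon_j$ and $\xi_j=0$. If $t_j\downarrow0$ fast enough, (8) has the same limit as

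$$s(e+\varepsilon_j\omega)/(\varepsilon_j\beta_j). \tag{16}$$

Suppose first that $E=\Phi\cap e^\perp\ne\{0\}$. Move the origin slightly into the relative interior of $E$, keeping the coordinates adapted. With $\beta_j=1$, (16) tends to the support function of $E$. This is case (ii) of Lemma 3.

Suppose instead that $E=\{0\}$, and let $M(\varepsilon)=\max_{\|\omega\|\le\varepsilon}s(e+\omega)$. Then $M(\varepsilon)=o(\varepsilon)$, while the inscribed ball gives $M(\varepsilon)\ge r(\sqrt{1+\varepsilon^2}-1)$. Let $\varepsilon_j$ maximize $M(\varepsilon)/\varepsilon^3$ over $[1/j,\infty)$. Then $\varepsilon_j\to0$, and

$$M(t\varepsilon_j)\le t^3M(\varepsilon_j)\qquad(t\ge1).$$

With $\beta_j=M(\varepsilon_j)/\varepsilon_j\to0$, the convex functions (16) are locally uniformly bounded. A subsequence converges to a function $\Psi\ge0$ that vanishes on $\mathbb Re$ and has maximum $1$ on the unit ball. Such a convex function is non-affine and is constant on every line parallel to $e$. This is case (i) of Lemma 3. Both possibilities are thus excluded.

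*3. In any adapted coordinates, $\nabla\sigma$ is $\delta$-monotone near $0$ for some $\delta$.* By parts 1 and 2, $S$ is strictly convex. So (7) is automatic, $\sigma$ is $C^1$, and $\nabla\sigma(0)=0$.

The distributional Hessian of $\sigma$ is $A\mu$, where $\mu=\Delta\sigma$ is a Radon measure and $A(w)$ is positive semidefinite with trace one [3, §6.3]. By the differentiation theorems for Radon measures [3, §§1.6–1.7], $\mu$-almost every $w$ has two properties as $r\downarrow0$:

- the $\mu$-averages of $A$ over $B(w,r)$ tend to $A(w)$;
- $\liminf\mu(B(w,r))/r^m>0$.

We claim that $A\succeq\delta I$ holds $\mu$-almost everywhere near $0$, for some $\delta>0$. If not, there are points $w_j\to0$ with both properties, and unit vectors $e_j\to e$, such that $e_j\cdot A(w_j)e_j<1/j$.

Since $\mu(B(w_j,r))/r^{m+1}\to\infty$ as $r\downarrow0$, there are arbitrarily small $\alpha_j$ with

$$\mu(B(w_j,t\alpha_j))\le2t^{m+1}\mu(B(w_j,\alpha_j))\qquad(1\le t\le j).$$

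Choose such an $\alpha_j\le1/j$ so small that the averages of $e_j\cdot Ae_j$ over these balls are below $1/j$. Put

$$\xi_j=\nabla\sigma(w_j),\qquad\beta_j=\mu(B(w_j,\alpha_j))/\alpha_j^{m-1}.$$

By the divergence theorem, $\beta_j$ is at most a constant times the oscillation of $\nabla\sigma$ on $B(w_j,\alpha_j)$. Hence $\beta_j\to0$.

The functions (8) are nonnegative and vanish at $0$. For $B_t=B(0,t)$ and $1\le t\le j$, they satisfy

$$\Delta\Psi_j(B_1)=1,\qquad\Delta\Psi_j(B_t)\le2t^{m+1},\qquad\partial_{e_j}^2\Psi_j(B_t)\le2t^{m+1}/j .$$

As $\Psi_j(\omega)\le\omega\cdot\nabla\Psi_j(\omega)$, the integral of $\Psi_j$ over $\partial B_t$ is at most $t\,\Delta\Psi_j(B_t)$. So these nonnegative convex functions are locally bounded in $L^1$, and hence locally uniformly bounded.

A subsequence converges to some $\Psi\ge0$ with $\Delta\Psi(\bar B_1)\ge1$ and $\partial_e^2\Psi=0$. This $\Psi$ is non-affine and is constant on lines parallel to $e$. That is case (i) of Lemma 3, so the claim holds.

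Near $0$, the Hessian $L$ of a fine mollification of $\sigma$ therefore satisfies $L\succeq\delta(\operatorname{tr}L)I$. In particular $v\cdot Lv\ge\delta\|Lv\|\,\|v\|$ for all $v$. Integrating along segments and passing to the limit gives (1) for $\nabla\sigma$.

*4. $S$ is pinched.* Suppose that a boundary point is not smooth, and take it as origin. After a shear, $w=0$ is an extreme point of $\partial\varphi(0)$, a set with more than one element. Then $\nabla\sigma$ vanishes on a segment ending at $0$. By Lemma 1 it vanishes near $0$, so $0$ is interior to $\partial\varphi(0)$, a contradiction.

Thus $S$ is smooth. At any boundary point, $\nabla\varphi$ is the local inverse of $\nabla\sigma$, and (1) is unchanged by inversion. The local criterion of Section 2 shows that $S$ is pinched. □

## 5. Convergence rate of MFW on the spectrahedron

The objective that makes an algorithm stall may depend on $N$. We now show that geometric convergence also fails on fixed, nondegenerate problems.

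Let $S$ be the set of positive semidefinite matrices of order $m$ and trace one, regarded in its affine hull with the Frobenius norm. Its extreme points are the matrices $yy^{\mathrm T}$ with $\|y\|=1$. The face $F(X)$ consists of the matrices of $S$ whose range lies in that of $X$.

Let $P$ be the orthogonal projection onto the range of the solution $X^*$, and put $b_k=\|(I-P)X^kP\|$.

**Theorem 4.** *Let Assumptions 1, 2 and 3 hold, and let $X^*$ have rank $r$ with $2\le r<m$. There are $\varepsilon,K>0$ such that every run of MFW with $h_0\le\varepsilon$ and $b_0>Kh_0$ satisfies*

$$c/k\le h_k\le C/k$$

*for all large $k$.*

**Remark.** For $X^0$ of rank $r$ near $X^*$, we have $h_0=O(\|X^0-X^*\|^2)$. The excluded starts then lie in a cusp $b_0\le C\|X^0-X^*\|^2$, which has density zero at $X^*$ among the matrices of rank $r$ in $S$.

**Proof.** Subtract a multiple of the trace from $f$. By optimality and Assumption 3, we may then assume that $G=\nabla f(X^*)$ is positive semidefinite, with kernel equal to the range of $X^*$. By Assumptions 1 and 2,

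$$\|X^k-X^*\|+\|\nabla f(X^k)-G\|+b_k\le C\sqrt{h_k}. \tag{17}$$

For small $\varepsilon$, all iterates have rank at least $r$ and stay away from $R$. Write $\Delta_k=h_k-h_{k+1}$. We first prove that

$$|b_{k+1}-b_k|\le C\sqrt{h_k\Delta_k}. \tag{18}$$

*If $X^k$ has rank greater than $r$*, its range contains a unit vector of $\ker P$. So $g_A\ge c$, while $g_T=O(\sqrt{h_k})$. An away step is taken, and the derivative along it stays below $-c/2$. It is therefore a drop step, and $\Delta_k\ge c\gamma$. Hence $|b_{k+1}-b_k|\le C\Delta_k$, which gives (18).

A drop step lowers the rank, so at least one of any $m$ consecutive iterates has rank $r$.

*If $X^k$ has rank $r$*, the extreme point $yy^{\mathrm T}$ used by the step satisfies $\|(I-P)y\|\le C\sqrt{h_k}$. For a toward step, $y$ is a lowest eigenvector of $\nabla f(X^k)$, so $\|Gy\|\le C\sqrt{h_k}$. For an away step, $y=X^kv$ with $\|v\|\le C$, and $(I-P)y=(I-P)(X^k-X^*)v$.

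Thus $|b_{k+1}-b_k|\le C\gamma\sqrt{h_k}$. Exact line search gives $\Delta_k\ge\frac12\lambda_1\gamma^2\|d\|^2\ge c\gamma^2$, and (18) follows.

A step from rank $r$ cannot have maximal length, since the rank would fall below $r$. It therefore satisfies

$$\Delta_k\ge cg^2\ge ch_k^2. \tag{19}$$

Hence $1/h_k$ increases by at least $c$ every $m$ iterations, and $h_k\le C/k$.

Next we show that there is $C_1$ such that

$$\operatorname{rank}X^k=r\ \text{ and }\ h_k\ge C_1b_k^2\quad\Longrightarrow\quad\Delta_k\ge ch_k. \tag{20}$$

In block form relative to $P$, the range of $X^k$ is that of a matrix $W=\binom{I}{L}$ with $\|L\|\le Cb_k$. Let $Y\in F(X^k)$ be $WX_{11}^*W^{\mathrm T}$ divided by its trace. Then $\|Y-X^*\|\le Cb_k$ and $G\cdot Y\le Cb_k^2$. So $f(Y)-f(X^*)\le Cb_k^2\le h_k/2$ if $C_1$ is large.

Strong convexity gives $u\cdot(Y-X^k)\ge\sqrt{\lambda_1h_k}\,\|Y-X^k\|$. The face $F(X^k)$ contains a relative ball of radius $c$ about $X^k$, so $g\ge g_T\ge c\sqrt{h_k}$. Now (19) yields (20).

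Suppose that $b_l>Kh_l$, as is true for $l=0$. Since $b_k\to0$, there is a first $l'>l$ with $|b_{l'}-b_l|\ge b_l/4$. By (18), step $k$ changes $b_k$ by at most $Ch_k$. For large $K$ it follows that $b_l/2\le b_k\le2b_l$ for $l\le k\le l'$.

If $h_{l'}\ge4C_1b_l^2$, then (20) applies at every iterate of rank $r$ in this interval. The errors then decay geometrically there, and

$$|b_{l'}-b_l|\le C\sum_{l\le k<l'}h_k\le Ch_l<b_l/4$$

for large $K$, a contradiction. So $h_{l'}\le16C_1b_{l'}^2$. For small $\varepsilon$, (17) then gives $b_{l'}>Kh_{l'}$, and the argument can be repeated from $l'$. Consequently, from some index $k_0$ on,

$$0<cb_k^2\le h_k\le64C_1b_k^2 .$$

We finish in the manner of Canon and Cullum [2] and Wolfe [17]. For $k\ge k_0$, (18) gives $|b_{k+1}/b_k-1|\le C\sqrt{\Delta_k}\le\frac12$. By the Cauchy–Schwarz inequality,

$$|\log(b_i/b_k)|\le C\sqrt{(k-i)h_i}\qquad(k_0\le i\le k).$$

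For large $k$, let $i\ge k_0$ be the last index before $k$ with $b_i\ge2b_k$. Then $b_i\le2b_{i+1}\le4b_k$, so $h_i\le Ch_k$. Hence $\log2\le C\sqrt{kh_k}$. □

## 6. Conclusion

For away steps from a stored decomposition, polyhedrality is necessary as well as sufficient for a uniform geometric rate. The rule of Guélat and Marcotte is strictly more powerful, but among tame bodies of dimension at least three it gains only the pinched ones. On the spectrahedron, when the solution is singular and has rank at least two, it leaves the $1/k$ rate of the Frank–Wolfe algorithm unchanged from most nearby starts of that rank.

We have not classified MFW in the plane or on bodies that are not tame. Theorem 2 allows a start given by up to $n+1$ extreme points, and we have not shown that a single extreme point always suffices.
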